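# Finsler Flow Matching under the Manifold Hypothesis: How Mean Curvature Takes Over the Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

Finsler Flow Matching (FFM) turns the first two moments of a Markov kernel into a Randers metric. Its geodesics approximate most probable transition paths when the diffusion matrix has full rank. On a data manifold that matrix is singular and is inverted with a ridge $\rho$. We determine what happens as $\rho\to0$. Parallel transport of the mean curvature divides all models into three types. In the first, the rescaled distance converges to an explicit symmetric metric that does not depend on the drift. In the other two, geodesics between arbitrarily close points make detours of fixed length, and in the third they do not even approach the manifold. The exponents $\alpha$ for which the diameter can grow like $\rho^{-\alpha}$ form exactly the set

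$$\{0\}\cup[\tfrac14,\tfrac13]\cup\{\tfrac12\}.$$

In intrinsic dimension at least two, the population metric is inconsistent for some drift unless the mean curvature vanishes identically. Applying one additional matrix to the first moment restores consistency, with a rate.

## 1 Introduction

Geometric versions of flow matching interpolate between populations along geodesics of a metric learned from data [2]. Canova and Fleck [1] build a directed metric of this kind from the local moments $m_P$ and $C_P$ of a transition matrix $P$. They give two reasons for their construction. The matrix $(C_P+\rho I)^{-1}$ makes it expensive to leave the data manifold. Also, as the regularization vanishes, minimizers within a compact class of curves converge to Freidlin–Wentzell (FW) most probable paths.

The first reason needs a singular diffusion matrix, while the theorem behind the second assumes an invertible one. In the singular case, [1] proves convergence only at a fixed ridge. We ask: **which geometry does FFM converge to when the data lie on a manifold?**

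One might expect the intrinsic FW geometry. However, the neighbors of a point on a curved manifold lie, on average, off its tangent plane. The first moment therefore has a normal component, and the ridge gives that component the weight $1/\rho$. Its effect on geodesics turns out to be nonlocal.

Our contributions are:

- **A classification of vanishing-ridge limits.** We identify three geometric types and find all possible growth exponents of the FFM diameter. The set of exponents has two gaps.
- **The behavior of geodesics.** Depending on the type, geodesics forget the drift, make detours, or leave the manifold. For two of the three types we identify the limiting distance. We do not restrict to a compact class of curves.
- **A consistent correction.** Replacing $m_P$ by $C_P(C_P+\rho I)^{-1}m_P$ recovers the intrinsic FW cost without knowledge of the manifold or its dimension.

## 2 Preliminaries

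**Diffusions on a Submanifold:** Let $\bar M\subset\mathbb R^d$ be a smooth closed submanifold of dimension $1\le k<d$. The region of interest $M\subseteq\bar M$ is a compact connected domain with smooth, possibly empty, boundary. The dynamics have generator

$$Lf=\langle\beta,\nabla f\rangle+\tfrac12\operatorname{tr}(D\nabla^2f),$$

with derivatives taken in the induced metric. Here $\beta$ is a smooth tangent field. The smooth symmetric matrix $D$ is positive definite on tangent spaces and zero on the normal spaces $\mathcal N_x$. Applying $L$ to the coordinate functions gives the ambient Itô drift

$$b=\beta+H,\qquad H=\tfrac12\sum_{i,j}D^{ij}\,\mathrm{II}(e_i,e_j),$$

where $\mathrm{II}$ is the second fundamental form and $(e_i)$ is an orthonormal tangent frame. We call the normal field $H$ the *mean curvature* of the model. For Brownian motion it is $k/2$ times the usual mean curvature vector.

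**Most Probable Paths:** Put $g=(D|_{TM})^{-1}$. For $\lambda\ge0$, let $c^M_\lambda$ be the directed distance on $M$ with length element

$$|v|_g\sqrt{|\beta|_g^2+\lambda^2}-g(v,\beta).$$

Then $c_0^M$ is the FW quasipotential within $M$. Its minimizing curves are the most probable paths as the second-order part of $L$ is scaled to zero [3, 4, 5].

**The FFM Metric:** Fix $0<r\le\frac12\operatorname{reach}(\bar M)$ and let

$$U=\{x+z:\ x\in M,\ z\in\mathcal N_x,\ |z|\le r\},\qquad \pi(x+z)=x.$$

If $P$ discretizes $L$, its time-normalized moments, after Gaussian smoothing, converge on $U$ to $b\circ\pi$ and $D\circ\pi$ (Proposition 9). Extend $b$ and $D$ to $U$ in this way, and write $\|v\|_\rho^2=v^\top(D+\rho I)^{-1}v$. The population version of the metric of [1] is

$$F_{\rho,\lambda}(X,v)=\|v\|_\rho\sqrt{\|b\|_\rho^2+\lambda^2}-\langle v,b\rangle_\rho,\qquad 0<\rho,\lambda\le1. \tag{1}$$

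We write $c_{\rho,\lambda}$ for its directed distance in $U$.

## 3 Related Work

**Consistency of learned geometries.** The closest results are the full-rank theorem and the fixed-ridge remark of [1]. Berry and Sauer [6] identify the generators of local kernels on manifolds. Debaussart-Joniec, Blanchard and Kalogeratos [7] prove operator convergence for Finsler kernels and recover a Randers metric on tangent spaces. Neither work treats ambient geodesics with a vanishing ridge.

**Curvature and regularization.** Wu and Wu [8] showed that a regularized inverse local covariance, applied to the local mean, can expose the second fundamental form. In their setting this changes the limit of locally linear embedding. The same pointwise mechanism starts our analysis. Their limits are differential operators, whereas ours depend on transport along entire paths.

**Singular variational problems.** The normal connection also appears when mechanical constraints are enforced by penalties [9], and blow-up exponents for control-affine problems are studied in [10]. Our use of a convex hull to close up a curve follows an idea of Fenchel [11] and Gromov [12]. The example with intermediate exponents was suggested by the nested degeneracies in Sturm's error bounds [13].

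## 4 Finsler Flow Matching on a Manifold

**Problem formulation.** We study the geodesics of (1) between points of $M$, and the diameter

$$\Delta_\rho=\max_{x,y\in M}c_{\rho,\lambda}(x,y),$$

as $\rho\to0$. A normal field $q$ is *parallel* if $\nabla^\perp q=0$, where $\nabla^\perp$ is the normal connection.

**Definition 1.** A model is

- *one-sided* if some parallel normal field $q$ has $\langle q,H\rangle>0$ on all of $M$;
- *borderline* if it is not one-sided, but some parallel normal field has $\langle q,H\rangle\ge0$ and $\langle q,H\rangle\not\equiv0$;
- *balanced* otherwise.

The type does not depend on $\beta$.

> **Theorem (Informal 4 and 5).** For fixed $\lambda$, the diameter has order $\rho^{-1/2}$ for one-sided models and order $1$ for balanced models. For borderline models it lies between orders $\rho^{-1/4}$ and $\rho^{-1/3}$, and every exponent in that interval occurs.

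The reason is that a cheap path must drift off the manifold with velocity $H$, yet end on the manifold. In a balanced model it can cancel this displacement by visiting other places. In a one-sided model it can only move so fast that little displacement accumulates. At that speed $\beta$ is negligible.

**Limiting Geodesics:** Let $\tau_t$ denote normal parallel transport along a path $\gamma:[0,1]\to M$. Define

$$J(\gamma)=\Big(\int_0^1|\dot\gamma|_g^2\,dt\Big)^{1/2}\,\Big|\int_0^1\tau_t^{-1}H(\gamma_t)\,dt\Big|,\qquad d_H(x,y)=\inf_{\gamma:\,x\to y}J(\gamma). \tag{2}$$

Reversing $\gamma$ changes the vector integral by an isometry. Thus $d_H$ is symmetric, and it does not involve $\beta$.

> **Theorem (Informal 4 and 6).** In a one-sided model, $\sqrt\rho\,c_{\rho,\lambda}=(1+O(\sqrt\rho))\,d_H$, and geodesics accumulate on minimizers of $J$. In the other types, geodesics from a point with $H\ne0$ make detours whose length stays bounded below, however close the target is. In a balanced model their maximal distance from $M$ also stays bounded below. These statements hold for every choice of $\lambda=\lambda(\rho)\in(0,1]$.

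This is compatible with the confinement proposition of [1], which assumes a large cost of escape in every direction. Since $F_{\rho,\lambda}(X,b)\le\lambda^2/2$, decreasing the ridge does not supply that assumption.

**Filtering the First Moment:** Let $\hat c_{\rho,\lambda}$ be the distance obtained from (1) by replacing $b$ with

$$\hat b=D(D+\rho I)^{-1}b. \tag{3}$$

> **Theorem (Informal 8).** In every model, $\hat c_{\rho,\lambda}=(1+O(\rho/\lambda^4))\,c^M_\lambda$. Hence the filtered distance converges to the FW quasipotential when $\lambda\to0$ and $\rho=o(\lambda^4)$.

## 5 Examples

Unless stated otherwise, $D$ is the identity on tangent spaces.

**Bending a flat sheet erases the dynamics:** A flat disc has $H=0$, and FFM is consistent on it by Theorem 8. Bend the disc isometrically onto a cylinder of arbitrarily large radius. The intrinsic process is unchanged. But $H$ is now parallel and nonzero, so $d_H=|H|\,d_g$, where $d_g$ is the Riemannian distance. The limiting geodesics are the straight segments of the disc, whatever the drift.

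**Length-normalized data are one-sided:** If $M$ lies in the unit sphere, then $q(x)=-x$ is parallel and $\langle q,H\rangle=\frac12\operatorname{tr}D>0$ for every $D$. The rescaled transport cost $\rho\,c_{\rho,\lambda}^2$ converges uniformly to $d_H^2$. So the cost used to couple source and target also loses the drift.

**Tori realize all three types:** On a torus of revolution with radii $R_1>R_2$, the signed mean curvature is a positive multiple of $R_1+2R_2\cos\vartheta$. Theorem 5 gives:

| Shape | Type | Order of $\Delta_\rho$ |
|---|---|---|
| $R_1>2R_2$ | one-sided | $\rho^{-1/2}$ |
| $R_1=2R_2$ | borderline | $\rho^{-1/4}$ |
| $R_1<2R_2$ | balanced | $1$ |

**Normal curvature can force balance:** A surface in $\mathbb R^4$ with non-flat normal bundle has no nonzero parallel normal field. It is balanced for every $D$.

## 6 Discussion

Multiplying the noise variance by $\kappa$ changes the ambient drift to $\beta+\kappa H$. The curvature term should therefore disappear in the small-noise limit. The metric (1) holds it fixed and gives it a diverging weight, while the filter (3) removes it.

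These results are asymptotic and do not contradict the experiments of [1], which tune the ridge. By Lemma 2(b), deleting $H$ barely changes the metric when $\|H\|_\infty\ll\lambda\sqrt\rho$. We treat diffusive kernels, as does the consistency theorem of [1], so cosine kernels of fixed concentration are not covered. For finite samples we require the regularization to dominate the estimation error. The distance asymptotics concern the tube $U$, although the inconsistency in Corollary 7 holds on every larger domain.

We do not give a formula for the exponent of an arbitrary borderline model, and we do not claim that the condition $\rho=o(\lambda^4)$ is sharp.

## References

1. N. Canova, J. S. Fleck. Finsler Flow Matching: Dynamics-aware geodesic interpolation for single-snapshot trajectory inference. arXiv:2610.11318, 2026.
2. K. Kapuśniak et al. Metric flow matching for smooth interpolations on the data manifold. NeurIPS, 2024.
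3. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
4. M. Heymann, E. Vanden-Eijnden. The geometric minimum action method. *Comm. Pure Appl. Math.* 61, 2008.
5. T. Li, X. Li, X. Zhou. Finding transition pathways on manifolds. arXiv:1408.3602.
6. T. Berry, T. Sauer. Local kernels and the geometric structure of data. *Appl. Comput. Harmon. Anal.* 40, 2016.
7. G. Debaussart-Joniec, T. Blanchard, A. Kalogeratos. A Finslerian approach for embedding directed data. arXiv:2609.37649, 2026.
8. H.-T. Wu, N. Wu. Think globally, fit locally under the manifold setup. *Ann. Statist.* 46, 2018.
9. R. Froese, I. Herbst. Realizing holonomic constraints in classical and quantum mechanics. *Comm. Math. Phys.* 220, 2001.
10. M. Guerra, A. Sarychev. Measuring singularity of generalized minimizers for control-affine problems. arXiv:0809.2363.
11. W. Fenchel. On the differential geometry of closed space curves. *Bull. Amer. Math. Soc.* 57, 1951.
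12. M. Gromov. *Partial Differential Relations*. Springer, 1986.
13. J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.
14. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
15. R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
16. R. Bishop. There is more than one way to frame a curve. *Amer. Math. Monthly* 82, 1975.

## Appendix A: Preliminaries

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the model and $r$ unless stated otherwise. The ridge $\rho$ is always sufficiently small.

**Length and Action:** For an $H^1$ path $\phi:[0,T]\to U$, put

$$A(\phi)=\frac12\int_0^T\big(\|\dot\phi-b\|_\rho^2+\lambda^2\big)\,dt.$$

Part (a) below is the Maupertuis principle, as used in [4].

**Lemma 2.**

(a) The $F_{\rho,\lambda}$-length of a nonconstant curve is the minimum of $A$ over its parametrizations, with $T$ free.

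(b) Suppose the Hilbert norm in (1) changes by a factor $1+O(\epsilon)$, and $b$ changes by at most $\epsilon\lambda$ in that norm, where $\epsilon$ is small. Then $F_{\rho,\lambda}$ changes by a factor $1+O(\epsilon)$.

*Proof.* By the arithmetic–geometric mean inequality,

$$F_{\rho,\lambda}(X,v)=\inf_{t>0}\frac t2\big(\|v/t-b\|_\rho^2+\lambda^2\big),$$

with equality when $\|v/t\|_\rho^2=\|b\|_\rho^2+\lambda^2$. This gives (a). For (b), apply the triangle inequality to $(\|v/t-b\|_\rho^2+\lambda^2)^{1/2}$, which is at least $\lambda$. ∎

**Tube Coordinates:** Let $R$ be the reach of $\bar M$. Federer's inequality [14, Theorem 4.8] states that

$$|\langle x'-x,z\rangle|\le\frac{|z|\,|x'-x|^2}{2R}\qquad(x,x'\in\bar M,\ z\in\mathcal N_x). \tag{4}$$

In particular, the shape operator satisfies $\|S_z\|\le|z|/R\le\frac12$ for $|z|\le r$.

Write a path in $U$ with endpoints in $M$ as $\phi=\gamma+z$, where $\gamma=\pi\phi$ and $z_0=z_T=0$. The Weingarten formula gives $\dot\phi=(I-S_z)\dot\gamma+\nabla_t^\perp z$. Therefore

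$$A=\frac12\int_0^T\Big(\|u\|_\rho^2+\frac{|e|^2}{\rho}+\lambda^2\Big)dt,\qquad u=(I-S_z)\dot\gamma-\beta,\quad e=\nabla_t^\perp z-H. \tag{5}$$

On tangent vectors, $\|\cdot\|_\rho\le|\cdot|_g\le(1+C\rho)\|\cdot\|_\rho$. Define

$$E=\int_0^T|\dot\gamma|_g^2\,dt,\qquad w_t=\int_0^t\tau_s^{-1}H(\gamma_s)\,ds,\qquad w=w_T.$$

Since $\tau_t^{-1}z_t-w_t=\int_0^t\tau_s^{-1}e_s\,ds$, formula (5) and Cauchy–Schwarz yield

$$E\le C(A+T),\qquad T\le 2A/\lambda^2, \tag{6}$$

$$|\tau_t^{-1}z_t-w_t|\le\sqrt{2\rho At},\qquad \frac{|w|^2}{T}\le\int_0^T|e|^2\,dt\le2\rho A. \tag{7}$$

Conversely, a path $\gamma$ in $M$ has a *lift* defined by $\tau_t^{-1}z_t=w_t-(t/T)w$. The lift has the same endpoints as $\gamma$. It lies in $U$ whenever $2\sup_t|w_t|\le r$, and in particular whenever $2T\|H\|_\infty\le r$. It then satisfies

$$\int_0^T|e|^2\,dt=\frac{|w|^2}{T},\qquad A\le C(E+T)+\frac{|w|^2}{2\rho T}. \tag{8}$$

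**Geodesic Sequences:** Fix $x\ne y$ in $M$. Let $\rho_n\to0$, and let $\lambda_n\in(0,1]$ be arbitrary. A *geodesic sequence* consists of curves $\phi_n=\gamma_n+z_n$ from $x$ to $y$ whose lengths are at most $(1+o(1))\,c_{\rho_n,\lambda_n}(x,y)$. We parametrize them so that action equals length.

## Appendix B: Theoretical Contributions

**Transported mean curvature.** Fix $o\in M$. Let $\mathcal H\subset\mathcal N_o$ consist of the vectors obtained by transporting $H(\sigma(1))$ back to $o$, where $\sigma$ ranges over piecewise smooth paths in $M$ starting at $o$. Let $K=\operatorname{conv}\mathcal H$, and write $\operatorname{ri}$ for relative interior.

**Lemma 3.** If the model is not one-sided, then $0\in K$. If it is balanced, then $0\in\operatorname{ri}K$.

*Proof.* We use three facts about finite-dimensional convex sets [15, §6 and §11]:

- a convex set and its closure have the same relative interior;
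- linear maps commute with $\operatorname{ri}$;
- every relative boundary point has a supporting functional that is nonconstant on the set.

Let $G$ be the closure of the normal holonomy group $\mathrm{Hol}$ at $o$, and let $\Pi$ be averaging over $G$. Then $\Pi$ is the orthogonal projection onto the values at $o$ of parallel normal fields.

For $\xi\in\mathcal H$, the vector $\Pi\xi$ is the barycenter of a measure with support $G\xi$. By the third fact it lies in $\operatorname{ri}\operatorname{conv}(G\xi)$. By the first, this set equals $\operatorname{ri}\operatorname{conv}(\mathrm{Hol}\,\xi)$, which is contained in $K$. Hence $\Pi K\subseteq K$.

Let $(q_j)$ be an orthonormal basis of the parallel normal fields. Then $\Pi\mathcal H$ is the image of $M$ under $x\mapsto\sum_j\langle q_j,H\rangle(x)\,q_j(o)$, so $\Pi K$ is compact. If $0\notin\Pi K$, strict separation shows that the model is one-sided. This proves the first claim.

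In a balanced model, every linear functional that is nonnegative on $\Pi K$ vanishes on it. Thus $0\in\operatorname{ri}\Pi K=\Pi(\operatorname{ri}K)$. Write $0=\Pi\xi$ with $\xi\in\operatorname{ri}K$. The set $\operatorname{ri}K=\operatorname{ri}\bar K$ is convex and $G$-invariant, so it contains $\operatorname{conv}(G\xi)$ and hence $0$. ∎

**One-sided models.**

**Theorem 4 (Loss of the drift).** In a one-sided model, $d_H\asymp d_g$, and

$$|\sqrt\rho\,c_{\rho,\lambda}(x,y)-d_H(x,y)|\le C\sqrt\rho\;d_H(x,y)$$

for all $x,y\in M$ and $\lambda\in(0,1]$. Every geodesic sequence satisfies $\sup|z_n|=O(\sqrt{\rho_n})$. After affine rescaling of time to $[0,1]$, it has a subsequence converging uniformly to a minimizer of $J$.

*Proof.* Take a unit parallel field $q$ with $\langle q,H\rangle\ge f_0>0$. Every path has $|w|\ge\int\langle q,H\rangle\,dt\ge f_0T$. On $[0,T]$, the functional (2) becomes $J=\sqrt{ET}\,|w|/T$, which is invariant under affine changes of time. Hence

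$$f_0\sqrt{ET}\le J\le\|H\|_\infty\sqrt{ET}, \tag{9}$$

and $d_H\asymp d_g$.

By (9), minimizing sequences on $[0,1]$ are bounded in $H^1$. Transport solves the linear equation $\dot\tau=\frac{d}{dt}[Q(\gamma_t)]\,\tau$, where $Q$ is the normal projector. Along a weakly convergent sequence of paths, the transports are therefore bounded in $H^1$, and their uniform limits solve the limiting equation. So $w$ is weakly continuous and $J$ is weakly lower semicontinuous. Every minimizing sequence thus has a subsequence converging uniformly to a minimizer.

*Upper bound.* Take a minimizer between $x\neq y$, and choose its duration so that $E=|w|^2/(\rho T)$. Both sides then equal $d_H/\sqrt\rho$. Also $T\le\rho E/f_0^2\le C\sqrt\rho$, so the lift has $|z|\le C\sqrt\rho$. Writing $\|u\|^2=\int\|u\|_\rho^2\,dt$, we get

$$\|u\|\le(1+C\sqrt\rho)\sqrt E+C\sqrt T\le(1+C\sqrt\rho)\sqrt E.$$

By (5) and (8), $A\le(1+C\sqrt\rho)\,d_H/\sqrt\rho$.

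*Lower bound.* Consider any path with $A\le C/\sqrt\rho$. From $|w|\ge f_0T$ and (7) we obtain $T\le C\rho A$ and $|z|\le C\rho A\le C\sqrt\rho$. Hence

$$\sqrt E\le(1+C\sqrt\rho)\big(\|u\|+C\sqrt{\rho A}\big).$$

Let $\|e\|^2=\int|e|^2dt$. Formula (5) gives $\|u\|\,\|e\|\le\sqrt\rho\,A$ and $\|e\|\le\sqrt{2\rho A}$. Using (7) again,

$$J(\gamma)\le\sqrt E\,\|e\|\le(1+C\sqrt\rho)\sqrt\rho\,A.$$

This proves the estimate. It also shows that the projections of a geodesic sequence form a minimizing sequence for $J$. ∎

**Growth exponents.**

**Theorem 5 (All growth exponents).** Fix $\lambda\in(0,1]$. As $\rho\to0$:

1. One-sided models have $\Delta_\rho\asymp\rho^{-1/2}$.
2. Balanced models have $\Delta_\rho\asymp1$.
3. Borderline models have $\rho^{-1/4}\lesssim\Delta_\rho\lesssim\rho^{-1/3}$. If in addition $H$ vanishes somewhere, then $\Delta_\rho\asymp\rho^{-1/4}$.
4. For every $\alpha\in(\frac14,\frac13]$, some borderline arc in $\mathbb R^4$ has $\Delta_\rho\asymp\rho^{-\alpha}$.

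The upper bounds are uniform in $\lambda$, while the lower bounds may depend on it. Consequently, the possible exponents are exactly $\{0\}\cup[\frac14,\frac13]\cup\{\frac12\}$. For hypersurfaces they are exactly $0,\frac14,\frac12$.

*Proof.* Part 1 follows from Theorem 4.

Given finitely many $\xi_i\in\mathcal H$, arising from paths $\sigma_i$, define a *tour* as follows. It goes from $x$ to $o$, runs out and back along each $\sigma_i$, and then goes to $y$. Its length can be bounded independently of $x$ and $y$. Identify $\mathcal N_x$ with $\mathcal N_o$ along the first leg. An out-and-back path has trivial holonomy, so a pause of duration $t$ at the tip of $\sigma_i$ adds $t\xi_i$ to $w$ and nothing to $E$.

*Part 2.* By Lemma 3, there are finitely many $\xi_i\in\mathcal H$ whose convex hull is a neighborhood of $0$ in $\operatorname{span}K$. Run their tour at constant speed in a small fixed time $\epsilon$. It produces a vector $w^0\in\operatorname{span}K$ with $|w^0|\le C\epsilon$. Write $-w^0=\sum t_i\xi_i$ with $t_i\ge0$ and $\sum t_i\le C\epsilon$, and insert these pauses.

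Now $w=0$, $T\le C\epsilon$ and $E\le C/\epsilon$. For small $\epsilon$ the lift lies in $U$, and (8) gives $\Delta_\rho\le C$. The lower bound holds because $A$, and hence $c_{\rho,\lambda}$, is nonincreasing in $\rho$.

*Part 3, upper bounds.* By Lemma 3, $0=\sum a_i\xi_i$ for some convex combination. Run the tour in time $1/V$ and insert pauses $\epsilon a_i$, with $\epsilon$ small and fixed. Then $T=\epsilon+1/V$, $E\le CV$ and $|w|\le C/V$. For large $V$, (8) gives

$$A\lesssim V+\frac1{\rho V^2}.$$

Take $V=\rho^{-1/3}$.

If $H(a)=0$, instead go from $x$ to $a$ in time $1/V$, pause for time $V$, and go to $y$ in time $1/V$. Now $\sup|w_t|\le C/V$, so the lift lies in $U$ and $A\lesssim V+1/(\rho V^3)$. Take $V=\rho^{-1/4}$.

*Part 3, lower bound.* Let $f=\langle q,H\rangle\ge0$, with $q$ a unit field as in Definition 1. Choose $x$ with $f(x)>0$, and $y\neq x$. Every path from $x$ to $y$ has $\int\sqrt f\,|\dot\gamma|_g\,dt\gtrsim1$. Moreover $\int f\,dt\le|w|$. Cauchy–Schwarz, (6) and (7) give $1\lesssim E|w|\lesssim A\sqrt{\rho AT}$. Thus

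$$\rho A^3T\gtrsim1. \tag{10}$$

Since $T\lesssim A$, we obtain $A\gtrsim\rho^{-1/4}$.

*Part 4, construction.* Write $\alpha=\frac{p+1}{4p+2}$ with $p\in[1,\infty)$. On $[-1,2]$, let $\theta(s)=\exp(-1/(s-1))$ for $s>1$, and $\theta(s)=0$ otherwise. Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Define the smooth map

$$h(s)=\big(\theta(s)^p,\ \chi(s)-\theta(s),\ s\big).$$

Solve the equations for an orthonormal Bishop frame [16] in $\mathbb R^4$:

$$\mathbf t'=\epsilon_0\sum_{i=1}^3h_i\mathbf n_i,\qquad \mathbf n_i'=-\epsilon_0h_i\mathbf t.$$

For small $\epsilon_0>0$, the curve with unit tangent $\mathbf t$ is a graph over a segment. It is therefore an arc $M$ of a smooth closed embedded curve. Take $\beta=0$ and tangential diffusivity $D=2/\epsilon_0$.

The fields $\mathbf n_i$ are parallel, and $H$ has coordinates $h$ in this frame. The model is borderline, because $0\le h_1\not\equiv0$ and $h(-1)+h(1)=0$. Put

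$$V=\rho^{-1/(2p+1)},\qquad W=\rho^{-\alpha}.$$

Then $V\le W\le\rho^{-1/3}$, $W^2=V^{p+1}$ and $W^4=V/\rho$.

*Part 4, upper bound.* Fix a small $\epsilon>0$, and define $s_*\in(1,2)$ by $\theta(s_*)=1/(\epsilon V)$. Consider the cycle $1\to s_*\to-1\to1$ at speed $V$. It contributes $(2/V)\int_{-1}^{s_*}h\,ds$ to $w$. For large $V$, the second coordinate of this vector lies in $[1/V,4/V]$.

A pause of duration $t_1\in[\epsilon,4\epsilon]$ at $s_*$ cancels the second coordinate. A pause of duration $s_*t_1+(s_*^2-1)/V$ at $-1$, where $h=(0,0,-1)$, then cancels the third. The resulting cycle has duration in $[\epsilon,14\epsilon]$ and energy $O(V)$. Its contribution to $w$ is $(O(V^{-p}),0,0)$.

Go from $x$ to $1$ in time $1/W$, perform $\lceil W/V\rceil$ cycles, and go to $y$ in time $1/W$. Then

$$T\asymp W/V,\qquad E\lesssim W,\qquad |w|\lesssim WV^{-p-1}+W^{-1}\lesssim W^{-1}.$$

Also $\sup|w_t|\le14\epsilon\|h\|_\infty+O(1/W)$, so the lift lies in $U$. By (8), $A\lesssim W+V/(\rho W^3)=2W$.

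*Part 4, lower bound.* Consider a path from $s=2$ to $s=\frac32$, with projection $s(t)$. We may assume $A\le W$, so $\rho A\to0$. Inequality (10) applies, with $f=h_1$. Put $\ell=16r$. If $T\le\ell$, then (10) gives $A\gtrsim\rho^{-1/3}\ge W$.

Suppose $T>\ell$. On any time interval $I$ of length $\ell$, integrating the third coordinate of $\dot z=h+e$ gives

$$\Big|\int_Is(t)\,dt\Big|\le2r+\sqrt{2\rho A\ell}\le\ell/4.$$

So $|s|\le\frac14$ at some time in $I$. During $I$, the path either stays in $[-\frac12,\frac12]$ or crosses an interval of length $\frac14$ on which $\chi=1$. In both cases $\int_I\sqrt\chi\,(1+|\dot s|)\,dt\gtrsim1$. Sum over $\lfloor T/\ell\rfloor$ disjoint intervals, and apply Cauchy–Schwarz and (6). The result is

$$T^2\lesssim A\int_0^T\chi\,dt.$$

Now let $\mu=|w|/T$. By (7), $\mu\le\sqrt{2\rho A/T}\le1$. The second coordinate of $w$ gives the first inequality below. The first coordinate and Jensen's inequality give the second:

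$$\frac1T\int_0^T\chi\,dt\le\mu+\frac1T\int_0^T\theta\,dt\le\mu+\mu^{1/p}\le2\mu^{1/p}.$$

Thus $T/A\lesssim(\rho A/T)^{1/(2p)}$, which means $T\lesssim A/V$. Substituting in (10) gives $A^4\gtrsim V/\rho=W^4$.

Finally, on a borderline hypersurface $H=fq$ and $f$ has a zero, so the exponent is $\frac14$. The tori of Section 5 realize $0$, $\frac14$ and $\frac12$. ∎

**Geodesics in borderline and balanced models.**

**Theorem 6 (Detours and escape).** Suppose the model is not one-sided. Let $H(x)\ne0$ and $y\ne x$, and consider a geodesic sequence from $x$ to $y$.

1. The time average $w/T$ of the transported mean curvature along $\gamma_n$ tends to zero. Moreover, whatever $y$ is, the Euclidean lengths satisfy
$$\liminf_n\operatorname{length}(\gamma_n)\ge |H(x)|/\|\nabla^\perp H\|_\infty.$$
2. If the model is balanced, then $\liminf_n\sup_t|z_n(t)|>0$.
3. If the model is balanced and $\lambda$ is fixed, then, in the notation of (5),
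$$\lim_{\rho\to0}c_{\rho,\lambda}(x,y)=\min\Big\{\frac12\int_0^T(|u|_g^2+\lambda^2)\,dt:\ \phi\text{ joins }x\text{ to }y\text{ in }U,\ \nabla_t^\perp z=H\Big\}.$$

*Proof.* Constants here may depend on $x$ and $y$. From $d_g(x,y)^2\le TE\le CT(A+T)$ we get $1/T\le C(1+A)$. Theorem 5 gives $A\le C\rho^{-1/3}$, uniformly in $\lambda$. By (7),

$$|w|^2/T^2\le C\rho(1+A)^2\le C\rho^{1/3}\to0.$$

On the other hand, $|w/T-H(x)|\le\|\nabla^\perp H\|_\infty\operatorname{length}(\gamma)$. This proves part 1.

In a balanced model $A\le C$, so $T\ge t_0$ for some $t_0\in(0,1]$. For $t\le t_0$, the length of $\gamma|_{[0,t]}$ is at most $C\sqrt t$. Hence $|w_t-tH(x)|\le Ct^{3/2}$, and (7) gives

$$|z_t|\ge t|H(x)|-Ct^{3/2}-C\sqrt\rho.$$

Choosing $t$ small and fixed proves part 2.

In part 3, the limit exists by monotonicity. It is at most the constrained infimum, by (5). For the converse, a geodesic sequence has $t_0\le T\le C/\lambda^2$ and is bounded in $H^1$ after rescaling time. Pass to a subsequence along which $T$ converges and the paths converge weakly. Both $u$ and $e$ are affine in $\dot\phi$, with coefficients continuous in $\phi$, so they converge weakly too. By (7), the limit has $e=0$. Weak lower semicontinuity gives the reverse inequality and attainment. ∎

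**Corollary 7 (Inconsistency).** Suppose $k\ge2$ and $H\not\equiv0$ on $M$. There is a smooth embedded arc $\sigma\subset M$ with the following properties:

- for some gradient drift, $\sigma$ is the unique most probable path between its endpoints;
- for every drift, no geodesic sequence between these endpoints converges to $\sigma$ in Hausdorff distance.

The second property persists when the metric is extended in any way to a domain containing $U$.

*Proof.* We choose $\sigma$ in the interior of $M$, according to the type.

- In a one-sided model, (9) bounds the lengths of all minimizers of $J$. Since $k\ge2$, there is a longer embedded arc. Apply Theorem 4.
- In a borderline model, choose $\sigma\subset\{\langle q,H\rangle>0\}$. Paths near $\sigma$ have $|w|/T$ bounded below, which Theorem 6(1) excludes.
- In a balanced model, start $\sigma$ at a point where $H\neq0$. Apply Theorem 6(2).

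Using $g$-Fermi coordinates and a cutoff, choose $\psi$ such that $\beta=\nabla_g\psi$ is the unit tangent along $\sigma$. Then $\sigma$ has zero FW action. Every curve of zero action follows $\beta$ forward wherever $\beta\ne0$, and $\psi$ is nondecreasing along it. Such a curve, started at the initial point of $\sigma$, must follow $\sigma$ and cannot return to the final point after passing it. This proves uniqueness.

Finally, $U$ is a neighborhood of $\sigma$. Almost minimizing curves in a larger domain that converged to $\sigma$ would eventually form a geodesic sequence in $U$. ∎

**Consistency of the filtered metric.**

**Theorem 8.** If $\rho\le\lambda^4\le1$, then on $M\times M$,

$$(1+C\rho/\lambda^4)^{-1}\,c^M_\lambda\ \le\ \hat c_{\rho,\lambda}\ \le\ (1+C\rho/\lambda)\,c^M_\lambda.$$

Suppose further that $\lambda_n\to0$ and $\rho_n/\lambda_n^4\to0$. Then $\hat c_{\rho_n,\lambda_n}\to c_0^M$ uniformly. Filtered geodesic sequences satisfy $\sup|z_n|=O(\sqrt{\rho_n}/\lambda_n)$, and their projections are minimizing sequences for $c_0^M$. If the projections have bounded length, a subsequence converges, up to parametrization, to a most probable path.

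When $H\equiv0$, the same statements hold without the filter.

*Proof.* The field $\hat b$ is tangent, and $|\hat b-\beta|\le C\rho$. These are the only properties of $\hat b$ that we use, which accounts for the last sentence. The upper bound follows by restricting to paths in $M$ and applying Lemma 2(b).

For the lower bound, it suffices to consider paths with $A\le C$. Formula (5) now holds with $u=(I-S_z)\dot\gamma-\hat b$ and $e=\nabla_t^\perp z$. Put $A_\perp=\frac1{2\rho}\int|e|^2dt$. Since $T\le C/\lambda^2$,

$$\zeta:=\sup|z|\le\sqrt{2\rho A_\perp T}\le C\sqrt{\rho A_\perp}/\lambda.$$

In particular, $\zeta/\lambda\le C$. We have $\dot\gamma-\beta=u+S_z\dot\gamma+(\hat b-\beta)$ and $|\dot\gamma|\le C(\|u\|_\rho+1)$. Therefore

$$|\dot\gamma-\beta|_g^2+\lambda^2\le\Big(1+C\,\frac{\zeta+\rho}{\lambda}\Big)\big(\|u\|_\rho^2+\lambda^2\big).$$

Integrate this inequality, then use Young's inequality and $A\le C$:

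$$\frac12\int_0^T\big(|\dot\gamma-\beta|_g^2+\lambda^2\big)dt\le A-A_\perp+CA\Big(\frac{\sqrt{\rho A_\perp}}{\lambda^2}+\frac\rho\lambda\Big)\le\Big(1+\frac{C\rho}{\lambda^4}\Big)A.$$

As in Lemma 2(a), the left side is at least the $c^M_\lambda$-length of $\gamma$. This proves the lower bound.

As $\lambda\downarrow0$, the length of each fixed curve decreases to its FW action, so $c_\lambda^M\downarrow c_0^M$. These functions are uniformly Lipschitz, so the convergence is uniform. The last display then shows that the projections are minimizing sequences. Under a length bound, we conclude by Arzelà–Ascoli and the lower semicontinuity of the FW action, whose integrand is continuous and convex in the velocity. ∎

**From population metrics to samples.** Let $x_1,\dots,x_N\in\bar M$ have fill distance $\ell_N\to0$. Assume that the time-normalized moments of $P$ converge to $b$ and $D$ uniformly over the nodes. This is the nodewise consistency hypothesis of [1]. Extend the moments to fields $\tilde b,\tilde D$, using normalized weights proportional to $\exp(-|X-x_i|^2/\eta_N^2)$ with $\eta_N^2\log N\to0$.

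**Proposition 9.** We have

$$\delta_N:=\sup_U\big(|\tilde b-b\circ\pi|+\|\tilde D-D\circ\pi\|\big)\to0.$$

If $\delta_N=o(\lambda_N\rho_N^{3/2})$, the ratio of the empirical metric to the population metric tends uniformly to $1$, with or without the filter. So the distance asymptotics above hold for the empirical metrics up to a factor $1+o(1)$, and empirical geodesics form geodesic sequences as $\rho_N\to0$.

*Proof.* For $X=x+z\in U$, inequality (4) gives

$$\tfrac12|x_i-x|^2\le|x_i-X|^2-|z|^2\le\tfrac32|x_i-x|^2.$$

For fixed $s>0$, the nodes with $|x_i-x|\ge s$ therefore have total weight at most

$$N\exp\Big(-\frac{s^2-3\ell_N^2}{2\eta_N^2}\Big)\to0.$$

Nodewise consistency and uniform continuity now give $\delta_N\to0$.

The norms defined by $(\tilde D+\rho I)^{-1}$ and $(D+\rho I)^{-1}$ differ by a factor $1+O(\delta_N/\rho)$. Also,

$$\tilde D(\tilde D+\rho I)^{-1}-D(D+\rho I)^{-1}=\rho\,(\tilde D+\rho I)^{-1}(\tilde D-D)(D+\rho I)^{-1},$$

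and the right side has operator norm at most $\delta_N/\rho$. Thus the empirical and population drifts, filtered or not, differ by at most $C\delta_N\rho_N^{-3/2}=o(\lambda_N)$ in the norm $\|\cdot\|_{\rho_N}$. Lemma 2(b) completes the proof. ∎
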